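# Noise Thresholds for the P₀-LCP under Perturbations that Preserve the P₀ Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much random noise makes a linear complementarity problem (LCP) tractable when the noise must keep the matrix in the class $P_0$. First, a matrix of norm at most one is perturbed by Gaussian entries of variance $\varepsilon^2/n$, where $\varepsilon\le1$, and is conditioned on being a $P_0$ matrix. For $n\ge20$, with probability at least $1-\delta$, the result is a $P_*(\kappa)$ matrix with $\kappa\le (ne^{1/\varepsilon^2}/\delta)^{O(1)}$. A non-interior continuation algorithm then gains each digit of accuracy in a number of Newton steps of the same form, for every right-hand side. Conversely, let $n$ be large and $\log n\le m\le n/30$. If $\varepsilon\le cm^{-3/2}$, some center gives an optimized handicap $\Omega(2^m)$ with high probability, and following the central path in a two-sided neighborhood takes at least $2^m$ steps. The critical standard deviation for the handicap is thus $n^{-1/2}$, up to logarithmic factors. Second, the signs of a $P$ matrix LCP are changed at random. A bias of order $\sqrt{(\log n)/n}$ leaves the problem polynomially solvable with high probability, whereas a bias $n^{-1/2+a}$, with $a>0$ fixed, makes it as hard as the worst case under randomized reductions.

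**Keywords** Linear complementarity problem, $P_0$ matrix, handicap, non-interior continuation algorithm, smoothed analysis.

**Mathematics Subject Classification:** 90C33, 65K10, 68Q25

## 1 Introduction

For $M\in\Re^{n\times n}$ and $q\in\Re^n$, the problem LCP$(M,q)$ asks for vectors $x,s$ with
$$(x,s)\ge0,\qquad s=Mx+q,\qquad x^Ts=0 .$$
The matrix $M$ is a $P$ (respectively, $P_0$) matrix if its principal minors are positive (respectively, nonnegative). It is a $P$ matrix exactly when the inequalities $x_i(Mx)_i\le0$ for all $i$ force $x=0$, and in that case the LCP has a unique solution [5]. It is a $P_*(\kappa)$ matrix if
$$x^TMx\ge-4\kappa\sum_{i:\,x_i(Mx)_i>0}x_i(Mx)_i\qquad\forall x\in\Re^n. \tag{1.1}$$
The least such $\kappa\ge0$ is the *handicap* $\kappa(M)$. The *optimized handicap* $\kappa^*(M)$ is the infimum of $\kappa(\Lambda M)$ over positive diagonal matrices $\Lambda$.

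Huang and Sun [9] proved global linear convergence of a regularized non-interior continuation algorithm for $P_0$ matrices, assuming that its Newton steps are bounded by a constant times the smoothing parameter. They obtained stronger conclusions for $P_*$ matrices. Such results yield an efficient method only if the constants in these hypotheses are moderate. We study when the $P_0$ property, together with noise in the data, makes them so. Three lines of earlier work are relevant.

*Worst-case bounds* depend on the handicap. The $P_0$-LCP is NP-complete, while the $P_*(\kappa)$-LCP is solvable in time polynomial in $\kappa$ and the input length [10]. The handicap can be exponential in $n$ [6]. Recently, E.-Nagy and Végh [7] replaced $\kappa$ by $\kappa^*$, and Ma, Végh and Vladu [12] reduced the dependence on $\kappa$ to its square root.

*Average-case bounds* exploit symmetry. Todd [17] proved a quadratic bound on the expected number of pivots of a lexicographic Lemke method when the signs of the problem are uniformly random; see also Adler and Megiddo [1].

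*Smoothed bounds* concern a random perturbation of an arbitrary instance. Polynomial bounds were recently obtained for deterministic discounted and mean-payoff games with perturbed payoffs [2, 11]. For the general $P_0$-LCP, noise in $M$ may destroy the defining property. The appropriate notion is then the *property-preserving perturbation* of Spielman and Teng [15], in which one conditions on that property. Here the conditioning event can have exponentially small probability, so ordinary high-probability estimates do not apply.

We consider two models that preserve the $P_0$ property.

**Gaussian model.** Let $\|\bar M\|\le1$ and $0<\varepsilon\le1$, and let $G$ have independent standard normal entries. We denote by $\mathcal G(\bar M,\varepsilon)$ the law of $\bar M+\varepsilon n^{-1/2}G$ conditioned on being a $P_0$ matrix.

**Sign model.** Let $\Sigma$ be diagonal with independent entries $\pm1$ of mean $\tau\in[0,1]$, called the *bias*. The instance $(M,q)$ is replaced by $(\Sigma M\Sigma,\Sigma q)$.

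We locate a threshold in each model.

- For $n\ge20$, $\varepsilon\ge(\log n)^{-1/2}$ and every center $\bar M$, the Gaussian model gives a polynomial handicap with high probability. A non-interior continuation algorithm then has polynomial iteration complexity for all $q$ simultaneously (Theorem 4.5).
- For $\varepsilon=o((\log n)^{-3/2})$, some centers give a superpolynomial optimized handicap with high probability, so the bounds of [7, 10, 12] cease to be polynomial. Path following in a two-sided neighborhood then needs superpolynomially many steps (Theorem 5.4).
- For $P$ matrices, the sign model is polynomially solvable with high probability if $\tau=O(\sqrt{(\log n)/n})$. For $\tau\ge n^{-1/2+a}$ with fixed $a>0$, a polynomial algorithm for it would solve every $P$ matrix LCP in expected polynomial time (Theorem 6.2).

Section 2 collects basic properties, and Section 3 analyzes the algorithm in terms of a condition number. Sections 4 and 5 treat the two sides of the Gaussian threshold. Section 6 treats the sign model, and Section 7 records what remains open.

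Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. We write $M_{ST}$ for the submatrix with rows $S$ and columns $T$, $\sigma_j(M)$ for the $j$th largest singular value, $e_i$ for a unit vector, and $t^+:=\max\{t,0\}$. The set of $P$ matrices is $\mathcal P$. It differs from the set of $P_0$ matrices by a null set, so we always condition on $\mathcal P$. All constants implied by $O(\cdot)$ are absolute.

## 2 The Reformulation and a Condition Number

Fix $p\ge1$. For $\mu>0$, put $M_\mu:=M+\mu^pI$ and $y:=M_\mu x+q$. The regularized smoothing function of [9] gives the map
$$H(\mu,x)_i:=x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2}.$$
It vanishes exactly when $x>0$ and $x_iy_i=\mu^2$ for all $i$. Moreover,
$$\|H(\mu,x)-2\min\{x,y\}\|\le2\sqrt n\,\mu. \tag{2.1}$$
For $M\in\mathcal P$, define
$$\nu(M):=\max_{S\ne\emptyset}\|M_{SS}^{-1}\|,\qquad \chi(M):=\|M\|\,\nu(M)\ge1 .$$
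Estimates of the following kind are standard; compare [4].

**Proposition 2.1** *Let $M\in\mathcal P$ and $t\ge0$.*

*(i) If $x_is_i\le0$ for all $i$, then $\|x\|\le\nu(M)\|(M+tI)x-s\|$.*

*(ii) $\kappa(M)\le2\chi(M)^2$.*

**Proof.** (i) On the support $S$ of $x$, the vector $(M+tI)x-s$ equals $(M_{SS}+D)x_S$ for a diagonal $D\ge0$. Differentiate
$$\det(M_{SS}+D)=\sum_{T\subseteq S}\det M_{TT}\prod_{i\in S\setminus T}D_{ii}$$
with respect to the entries of $M$. This shows that $(M_{SS}+D)^{-1}$ is a convex combination of the matrices $M_{TT}^{-1}$, padded with zeros. Its norm is therefore at most $\nu(M)$.

(ii) Scale so that $\|M\|=1$. Let $s=Mx$, and let $\omega$ be the sum in (1.1). Whenever $x_is_i>0$, replace the one of $x_i,s_i$ of smaller modulus by zero. The resulting pair $(x',s')$ satisfies $\|x-x'\|^2+\|s-s'\|^2\le\omega$. By (i), $\|x'\|\le\chi\sqrt{2\omega}$. Hence $-x^TMx\le\|x\|^2\le6\chi^2\omega$. □

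We also use a theorem of Rump, which was first applied to path following in [12].

**Proposition 2.2** *Suppose that $I-J\Delta$ is nonsingular for every real diagonal $\Delta$ with $\|\Delta\|\le\lambda$. Then there is a vector $w>0$ such that $|J_{ij}|\le 6w_i/(\lambda w_j)$ for all $i,j$.*

Indeed, the hypothesis bounds the sign-real spectral radius of $J$ by $1/\lambda$. By [14, Theorem 5.5], the geometric mean of the numbers $|J_{ij}|$ along any cycle is then at most $(3+2\sqrt2)/\lambda$. Maximal path products give $w$; see [12, Theorem 2.10 and Corollary 2.12].

## 3 The Algorithm

By scaling, we may assume that $\|M\|=1$ and $\|q\|\le1$.

**Algorithm 3.1** *(A One-Step Continuation Algorithm)*

Step 0 (**Initialization**) Set $x^0:=0$, $\mu_0:=1$, $\beta:=4\sqrt n$ and $k:=0$.

Step 1 (**Newton Direction**) Solve $H_x(\mu_k,x^k)\Delta x^k=-H(\mu_k,x^k)$.

Step 2 (**Line Search**) Let $\theta_k$ be the largest $\theta\in\{1/2,1/4,\dots\}$ with
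$$\|H((1-\theta^2)\mu_k,\,x^k+\theta\Delta x^k)\|\le\beta(1-\theta^2)\mu_k.$$

Step 3 (**Update**) Set $x^{k+1}:=x^k+\theta_k\Delta x^k$, $\mu_{k+1}:=(1-\theta_k^2)\mu_k$ and $k:=k+1$. Go to Step 1.

The analysis follows the pattern of Burke and Xu [3]. We include it to make the dependence on $\chi$ explicit.

**Lemma 3.2** *Let $M\in\mathcal P$, let $\chi=\chi(M)$, and let $x^*$ solve LCP$(M,q)$. Algorithm 3.1 is well defined, and for all $k$,*
$$\theta_k\ge\frac1{54p\chi^2\sqrt n},\qquad \|x^k-x^*\|\le39\chi^2\sqrt n\,\mu_k .$$

**Proof.** The inequality $\|H(\mu,x)\|\le\beta\mu$ holds initially and is preserved by Step 2. Fix an iterate $(\mu,x)$, and note that $\|I-M_\mu\|\le2$.

We have $H_x=2(I-\Theta+\Theta M_\mu)$ for a diagonal $\Theta$ with entries in $(0,1)$. If $H_xv=r$, then $v-r/2$ and $M_\mu v-r/2$ have nonpositive coordinatewise products. Proposition 2.1(i) gives
$$\|H_x^{-1}\|\le2\chi, \tag{3.1}$$
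so $\|\Delta x\|\le2\chi\beta\mu$.

Next let $r:=\min\{x,y\}$. By (2.1), $\|r\|\le3\sqrt n\mu$. Applying Proposition 2.1(i) to the complementary pair $(x-r,y-r)$ gives $\|x\|\le10\chi\sqrt n$.

The second derivative of $t\mapsto\sqrt{t^2+4\mu^2}$ is at most $1/(2\mu)$. Also, $\|H_\mu(\mu',x')\|\le2\sqrt n+2p\|x'\|$ for $\mu'\le1$. Consequently,
$$\|H((1-\theta^2)\mu,x+\theta\Delta x)\|\le\beta\mu\big[1-\theta+\theta^2(4\chi^2\beta+10p\chi)\big].$$
Every $\theta\le1/(27p\chi^2\sqrt n)$ is therefore accepted, which proves the first bound.

Finally, let $s:=Mx+q$ and $r':=\min\{x,s\}$. Then $\|r'\|\le\|r\|+\mu^p\|x\|\le13\chi\sqrt n\mu$. With $s^*:=Mx^*+q$, Proposition 2.1(i) applies to $(x-r'-x^*,\,s-r'-s^*)$ and gives $\|x-x^*\|\le3\chi\|r'\|$. □

## 4 Polynomial Complexity above the Gaussian Threshold

We first show that a typical $P$ matrix can be ill conditioned only if a small set of its rows, or of its columns, is almost dependent outside its own indices. We then delete one of those indices and reinsert it in many other ways. A comparison of measures shows that such a dependence is unlikely even after conditioning.

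Let $n\ge20$ and $\delta\in(0,1)$. We work with $A:=\sqrt nM/\varepsilon$. Before conditioning, $A=\bar A+G$ with $\|\bar A\|\le\sqrt n/\varepsilon$; call this law $\gamma$. Put
$$Z:=\frac n\delta\, e^{1/\varepsilon^2},\qquad R:=Z^2,\qquad \lambda:=R^{-4},\qquad k:=2\lfloor n/20\rfloor,\qquad E:=I-A .$$
Thus $n/20\le k\le n/10$. We use repeatedly that a normal variable of variance $v^2$ lies in $[-t,t]$ with probability at most $t/v$, whatever its mean.

The matrices with diagonal entries in $[1,2]$ and other entries of modulus at most $1/(2n)$ lie in $\mathcal P$. Their volume is at least $n^{-n^2}$, and on them the density is at least $(2\pi)^{-n^2/2}\exp(-4n-1-n^2/\varepsilon^2)$. Hence
$$\gamma(\mathcal P)\ge Z^{-2n^2}. \tag{4.1}$$

Let $\mathcal B(A)$ consist of the integer vectors $b$ for which there is a set $T$ of $k$ indices with
$$b_j=0\quad\text{and}\quad|(A^Tb)_j|\le nR\qquad\forall j\notin T. \tag{4.2}$$
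Let $\alpha(A)$ be the maximum of $\|b\|_\infty$ over $\mathcal B(A)\cup\mathcal B(A^T)$. It is almost surely finite, because every $k\times(n-k)$ submatrix almost surely has rank $k$, and likewise for $A^T$.

For absolute constants $C_1,C_2$ chosen in the next proof, call $A$ *good* if $\alpha(A)<\infty$ and the following hold.

(G1) $\|A\|_F\le R-1$.

(G2) Every $k\times k$ submatrix $X$ of $A$ has $\sigma_{k/2+1}(X)\ge\eta:=Z^{-C_1}$.

(G3) For each $a\in\{1,2,4,\dots\}$, any $n$ vectors of $\mathcal B(A)$ with $\|b\|_\infty<2a$ have a determinant of modulus at most $V_a:=(Z^{C_2}a^{1/8})^n$. The same holds for $\mathcal B(A^T)$.

(G4) $I-E\Theta$ is nonsingular for every diagonal $\Theta$ with entries in $[-\lambda,1+\lambda]$.

By (G1), $\|E\|\le R$ and the unit vectors belong to both $\mathcal B(A)$ and $\mathcal B(A^T)$. The function $\det(I-E\Theta)$ is multiaffine in the diagonal of $\Theta$ and equals $\det A_{SS}$ at the indicator of $S$. It therefore has no zero on $[0,1]^n$ if and only if $A\in\mathcal P$. In particular, good matrices lie in $\mathcal P$.

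**Lemma 4.1** *Conditioned on $\mathcal P$, the matrix $A$ is good with probability at least $1-\delta/2$.*

**Proof.** We show that each of (G1)–(G3) fails with $\gamma$-probability at most $Z^{-3n^2}$. By (4.1), each then fails with conditional probability at most $\delta/20$.

For (G1), use $\|\bar A\|_F\le Z$ and
$$\Pr(\|G\|_F>t)\le2^{n^2/2}e^{-t^2/4} \tag{4.3}$$
with $t=R/2$.

If (G2) fails for $X$, then $\|Xv\|\le\eta\|v\|$ on a subspace of dimension $k/2$. Choosing a maximal minor, we get a basis of this subspace with entries of modulus at most one that restricts to the identity on some $k/2$ coordinates. Thus $k/2$ columns of $X$ each lie within $\eta\sqrt k$ of the span of the other $k/2$ columns. Condition on the latter columns and sum over all index sets. The probability is at most $8^n(\eta\sqrt k)^{k^2/4}$, which suffices when $C_1$ is large.

For (G3), fix $a$ and fix $n$ pairs $(b^l,T_l)$, with $b^l$ supported on $T_l$ and with determinant exceeding $V_a$ in modulus. Let $\ell_1,\dots,\ell_n$ be the Gram–Schmidt lengths of $b^1,\dots,b^n$. Given $A^Tb^1,\dots,A^Tb^{l-1}$, the coordinates of $A^Tb^l$ are independent normal variables of variance $\ell_l^2$. So (4.2) holds for all $l$ with probability at most
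$$\prod_l(nR/\ell_l)^{n-k}\le\big((nR)^n/V_a\big)^{n-k}.$$
There are at most $(2^n(4a)^k)^n$ choices of the pairs. The total exponent of $a$ is $n(k-(n-k)/8)\le-n^2/80$. Summing over $a$, and treating $A^T$ alike, gives the bound when $C_2$ is large.

For (G4), take $A\in\mathcal P$ satisfying (G1) and define
$$B:=(1+2\lambda)I-\lambda E,\qquad E':=B^{-1}E,\qquad A':=I-E'.$$
Here $\|B-I\|\le2\lambda R\le1/2$. The identity
$$I-E'\Theta=(1+2\lambda)B^{-1}\Big(I-E\,\frac{\Theta+\lambda I}{1+2\lambda}\Big)$$
shows that $A'$ satisfies (G4). Since $I+\lambda E'=(1+2\lambda)B^{-1}$, the map $A\mapsto A'$ is injective, and its Jacobian is
$$(1+2\lambda)^{n^2}(\det B)^{-2n}\ge e^{-4n^2\lambda R}.$$
It moves $A$ by at most $8\lambda R^2$ in Frobenius norm, so the density at $A'$ is at least $e^{-24\lambda R^3}$ times the density at $A$. The image therefore has measure at least $e^{-28/R}(1-\delta/20)\gamma(\mathcal P)\ge(1-\delta/5)\gamma(\mathcal P)$. Adding the four failure probabilities proves the lemma. □

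The next proof is a quantitative form of the nullity theorem [8], which relates the ranks of blocks of a matrix and of its inverse.

**Lemma 4.2** *Let $A$ be good, let $\Theta$ be diagonal with entries in $[0,1]$, and put $K:=(I-E\Theta)^{-1}$ and $J:=KE$. There are sets $U,U'$ of $k$ indices each such that $|J_{ij}|\le Z^{O(1)}$ whenever $i\notin U'$ and $j\notin U$.*

**Proof.** Since $I-J\Delta=K(I-E(\Theta+\Delta))$, (G4) allows us to apply Proposition 2.2. Relabel the indices so that $w_1\le\dots\le w_n$. Let $U$ be the first $k$ indices and $U'$ the last $k$. With $g:=100nR^2/(\lambda\eta)$, it suffices to prove that $w_{n-k+1}\le g^{40}w_k$.

Suppose not. One of the forty intervals $(g^{l-1}w_k,g^lw_k]$, say $(t,gt]$, contains $w_i$ for at most $n/40\le k/2$ indices. Put
$$X:=\{i:w_i\le t\},\qquad Y:=\{i:w_i\le gt\},\qquad V:=\{i:w_i>gt\}.$$
Then $|X|,|V|\ge k$ and $|Y|-|X|\le k/2$. Because $K=I+J\Theta$, both $\|J_{XV}\|$ and $\|K_{XV}\|$ are at most $\xi:=6n/(\lambda g)$.

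For $u$ supported on $X$, let $b:=K^Tu$. We have
$$\|u\|\le2R\|b\|,\qquad\|b_V\|\le\xi\|u\|,\qquad\|(E^Tb)_V\|=\|(J^Tu)_V\|\le\xi\|u\|.$$
It follows that $\|b_Y\|\ge\|b\|/2$. Since $A_{YV}=-E_{YV}$, it also follows that
$$\|(A_{YV})^Tb_Y\|\le(1+R)\xi\|u\|\le8R^2\xi\|b_Y\| .$$
The vectors $b_Y$ form a subspace of $\Re^Y$ of codimension at most $k/2$. Thus $\sigma_{k/2+1}(A_{YV})\le8R^2\xi<\eta$. Any $k\times k$ submatrix of $A_{YV}$ then violates (G2). □

For a good matrix $A$, define the norms
$$h(c):=\max_{b\in\mathcal B(A)}|b^Tc|,\qquad h'(r):=\max_{b\in\mathcal B(A^T)}|b^Tr| .$$
Both dominate $\|\cdot\|_\infty$.

**Lemma 4.3** *There is $Q=Z^{O(1)}$ such that, for every good $A$, every index set $S$ and all $r,c\in\Re^n$,*
$$|r_S^TA_{SS}^{-1}c_S|\le Q\,h'(r)\,h(c).$$
*In particular, $\nu(A)\le nQ\,\alpha(A)^2$.*

**Proof.** We first claim that, for a real vector $b$, a number $t>0$ and a set $T$ of $k$ indices,
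$$|b_j|,\,|(A^Tb)_j|\le t\quad\forall j\notin T\qquad\Longrightarrow\qquad|b^Tc|\le2n^2R\,t\,h(c). \tag{4.4}$$
Let $b'$ agree with $b$ on $T$ and vanish elsewhere. Then $|(A^Tb')_j|\le nRt$ for $j\notin T$. Rounding $b'/(nRt)$ to a nearest integer vector therefore gives some $b''\in\mathcal B(A)$, and $\|b-nRt\,b''\|_\infty\le nRt$. This proves (4.4). The same claim holds with $A^T$ and $h'$ in place of $A$ and $h$.

Apply Lemma 4.2 with $\Theta$ the indicator of $S$. For $i\notin U'$, the vector $b:=K^Te_i$ satisfies
$$b=e_i+\Theta J^Te_i,\qquad A^Tb=b-J^Te_i.$$
Both vectors are bounded by $Z^{O(1)}$ outside $U$. By (4.4), the vector $y:=Kc$ has $|y_i|\le Z^{O(1)}h(c)$ for $i\notin U'$.

Put $x:=\Theta y$. Then $Ax=c-(I-\Theta)y$, so $x_S=A_{SS}^{-1}c_S$. Both $x$ and $Ax$ are bounded by $Z^{O(1)}h(c)$ outside $U'$. The transposed form of (4.4) now bounds $|r^Tx|$ as required. The last assertion follows by taking unit vectors for $r$ and $c$. □

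**Lemma 4.4** *For $a\in\{1,2,4,\dots\}$, let $\Omega_a$ be the set of good matrices with $a\le\alpha(A)<2a$. Then*
$$\gamma(\Omega_a)\le\big(Z^{O(1)}a^{-1/2}\big)^n\gamma(\mathcal P).$$

**Proof.** At the cost of a factor $2n$, and by symmetry under transposition, it suffices to treat the set $\Omega\subseteq\Omega_a$ on which some $b\in\mathcal B(A)$ has $|b_i|\ge a$, for a fixed index $i$. Let $\Pi$ consist of the matrices obtained from members of $\Omega$ by deleting row and column $i$. Let $\gamma'$ be the corresponding marginal of $\gamma$.

We first bound $\gamma(\Omega)$ from above. Fix the matrix that remains after the deletion, and fix $(b,T)$. Since $i\in T$, condition (4.2) confines each of the $n-k$ independent entries $A_{ij}$, $j\notin T$, to an interval of length at most $2nR/a$. Therefore
$$\gamma(\Omega)\le2^n(4a)^k(nR/a)^{n-k}\gamma'(\Pi)\le Z^{O(n)}a^{-4n/5}\gamma'(\Pi). \tag{4.5}$$

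We next bound $\gamma(\mathcal P)$ from below. Fix a member of $\Pi$, and choose a matrix $A\in\Omega$ from which it arises. Delete coordinate $i$ from the vectors of $\mathcal B(A)$. Among the resulting vectors, choose $b^1,\dots,b^{n-1}$ with determinant of largest modulus. This modulus is at least one. It is at most $V_a$, by (G3) applied to the original vectors together with $e_i$.

By Cramer's rule, each of the other shortened vectors is a combination of the $b^l$ with coefficients in $[-1,1]$. So the set $\{c:c_i=0,\ h(c)\le1\}$ contains the parallelepiped defined by $|c^Tb^l|\le1/n$ for all $l$. Its $(n-1)$-dimensional volume is thus at least $n^{-n}/V_a$. The same holds for $h'$.

Now insert a new column $c$ with $h(c)\le1/(2Q)$, a new row $r^T$ with $h'(r)\le1$, and a new diagonal entry in $[1,2]$. By Lemma 4.3, every Schur complement of the new diagonal entry is at least $1/2$. The extended matrix therefore lies in $\mathcal P$.

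The new entries have modulus at most $2$, and the squares of their means sum to at most $2n/\varepsilon^2$. Their joint density is thus at least $Z^{-O(n)}$. Integrating over $\Pi$ gives
$$\gamma(\mathcal P)\ge Z^{-O(n)}V_a^{-2}\gamma'(\Pi)\ge Z^{-O(n)}a^{-n/4}\gamma'(\Pi).$$
Together with (4.5), this proves the lemma. □

**Theorem 4.5** *There is an absolute constant $C$ with the following property. Let $n\ge20$, $\|\bar M\|\le1$, $0<\varepsilon\le1$ and $0<\delta<1$, and let $M$ have law $\mathcal G(\bar M,\varepsilon)$. Put*
$$\Gamma:=(n/\delta)^Ce^{C/\varepsilon^2}.$$
*With probability at least $1-\delta$, both of the following hold.*

*(i) $\chi(M)\le\Gamma$ and $\kappa(M)\le\Gamma$.*

*(ii) For every $q$ and every $\zeta\in(0,1)$, Algorithm 3.1, applied to the scaled problem, reaches $\|x-x^*\|\le\zeta$ within $p^2\Gamma\log(2/\zeta)$ Newton steps.*

**Proof.** Sum the bound of Lemma 4.4 over the powers of two that exceed a sufficiently large fixed power of $Z$. The sum is at most $(\delta/2)\gamma(\mathcal P)$. By Lemmas 4.1 and 4.3, with conditional probability at least $1-\delta$,
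$$\|A\|\le R\qquad\text{and}\qquad\nu(A)\le Z^{O(1)}. \tag{4.6}$$
Since $\chi(M)=\chi(A)$, Proposition 2.1(ii) and Lemma 3.2 finish the proof. □

**Remark 4.6** The center $\bar M$ need not be a $P_0$ matrix, and $q$ may depend on $M$. By (3.1), the theorem verifies the uniform nonsingularity hypothesis discussed in [9] for the matrices $H_x$, with a polynomial constant when $\varepsilon\ge(\log n)^{-1/2}$.

## 5 Lower Bounds below the Gaussian Threshold

We construct a $P$ matrix that iterates a tent map along a chain. The vector $q$ decides in which direction the chain is run, and no row scaling can suit both directions. Iterated tent maps are a familiar source of oscillation in piecewise linear networks [16].

Consider a weighted digraph with nodes $a_0,\dots,a_m$ and $u_j,v_j$ for $1\le j\le m$. For each $j$, it has the following arcs.

| Forward arc | Weight | Backward arc | Weight |
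|---|---|---|---|
| $a_{j-1}\to u_j$ | $1$ | $u_j\to a_{j-1}$ | $-8$ |
| $u_j\to a_j$ | $-8$ | $a_j\to u_j$ | $1$ |
| $a_{j-1}\to v_j$ | $1$ | $v_j\to a_{j-1}$ | $-4$ |
| $v_j\to a_j$ | $4$ | $a_j\to v_j$ | $-1$ |

Subdivide each arc by a new *switch node*. The first half gets weight $1$ and the second half keeps the old weight. Finally, add a node $z$ and an arc $z\to a_0$ of weight $1000$. There are $N:=11m+2$ nodes. Let $W_{ij}$ be the weight of the arc $j\to i$, or zero if there is no such arc, and put $F:=I-W$.

**Lemma 5.1** *We have $F\in\mathcal P$, $\|F\|\le1100$ and $\nu(F)\le2^{O(m)}$.*

**Proof.** Before subdivision, the directed cycles are the four 2-cycles and the two 4-cycles of each layer. Each has negative weight, where the weight of a cycle is the product of its arc weights. A principal minor of $I-W$ is a sum over families of disjoint cycles, and each family contributes the product of the negated weights of its cycles. Every principal minor is therefore at least $1$. All absolute row and column sums of $F$ are at most $1100$. Hence $\|F\|\le1100$ and $\nu(F)\le1100^{N}$. □

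Put $\rho:=10^{-6}$, and let $n\ge\max\{N,10^6\}$. Call $M\in\Re^{n\times n}$ *close to $F$* if

(a) every row of its leading $N\times N$ block is within $\rho$, in the $1$-norm, of the corresponding row of $F$; and

(b) every row of $M$ has $1$-norm at most $n^3$.

For $t_0>0$, let $\mathcal N(t_0)$ be the set of pairs $(\mu,x)>0$ such that, for some $t\in[0,t_0]$,
$$\mu^2/2\le x_i\big((M+tI)x+q\big)_i\le2\mu^2\qquad\forall i .$$
This is a two-sided neighborhood of the central path, enlarged to allow regularization.

**Lemma 5.2** *There is a vector $q$, depending only on $m$ and $n$, such that every $M\in\mathcal P$ close to $F$ has the following properties.*

*(i) $1+4\kappa^*(M)\ge\rho\,2^m/12$.*

*(ii) If a continuous curve in $\mathcal N(\rho)$ joins $\mu\ge0.005$ to $\mu\le0.0005$ and its $x$-part is polygonal, then that part has at least $2^m$ segments.*

**Proof.** We define two families of right-hand sides, each with a parameter $o\in[0,4]$. In both, all nodes $a_j,u_j,v_j$ are *active* and $q_{u_j}=2$.

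- In the *forward mode*, $z$ and the switches of the forward arcs are also active. We set $q_{a_0}=-o$, $q_{a_j}=4$ for $j>0$, and $q_{v_j}=0$.
- In the *backward mode*, the switches of the backward arcs are also active. We set $q_{a_m}=-o$, $q_{a_j}=-36$ for $j<m$, and $q_{v_j}=-10$.

The other active indices have $q_i=0$. All inactive indices, including those beyond $N$, have $q_i=n^5$. In each mode, the active set $S$ induces an acyclic digraph.

Fix $t\in[0,\rho]$ and weights $0<w_i\le5\cdot10^{-5}$, and consider the system
$$x>0,\qquad x_i\big((M+tI)x+q\big)_i=w_i\quad\forall i. \tag{5.1}$$
It has at most one solution by Proposition 2.1(i). We locate that solution in the box given by $0\le x_i\le12$ for $i\in S$ and $0\le x_i\le n^{-4}$ for $i\notin S$. On this box, (a) and (b) give
$$|d_i(x)|\le25\rho\le10^{-4},\qquad\text{where }\ d_i(x):=((M+tI)x)_i-(F_{SS}x_S)_i,\quad i\in S.$$

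Define a continuous map $x\mapsto x'$ on the box. For $i\notin S$, put $x_i':=w_i/((M+tI)x+q)_i$, which lies in $(0,n^{-4}]$. For $i\in S$, taken in topological order, let $x_i'$ be the positive root of
$$x_i'\big(x_i'-f_i+d_i(x)\big)=w_i,\qquad f_i:=\sum_{j\in S}W_{ij}x'_j-q_i .$$
Then $|x_i'-f_i^+|\le|d_i(x)|+\sqrt{w_i}\le0.01$. In the forward mode we also have $|x'_z-\sqrt{w_z}|\le10^{-4}$. The first node of the chain therefore satisfies
$$|x'_{a_0}-o-1000\sqrt{w_z}|\le0.11\ \ \text{(forward)},\qquad|x'_{a_m}-o|\le0.01\ \ \text{(backward)}. \tag{5.2}$$
Let $a$ and $\tilde a$ be consecutive nodes among $a_0,\dots,a_m$, in the direction of the mode. Adding the errors within one layer gives
$$\big|x'_{\tilde a}-(4-4|x'_a-2|)^+\big|\le(3\cdot8+3\cdot4+1)\,0.01=0.37 . \tag{5.3}$$
These estimates keep every active coordinate below $12$. By Brouwer's theorem, the map has a fixed point in the box. It is the solution of (5.1), which therefore satisfies (5.2) and (5.3).

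Consider a continuous family of such solutions. Say that a coordinate *alternates* each time it passes from a value at most $1$ to a value at least $3$, or back. By (5.3), $x_{\tilde a}\le0.37$ at both ends of an alternation of $x_a$, while $x_{\tilde a}\ge3.63$ when $x_a=2$. Each layer thus doubles the number of alternations. One alternation at the first node forces $2^m$ at the last.

(ii) Take the forward mode with $o=0$. Restrict the curve to an arc that runs from $\mu=0.005$ to $\mu=0.0005$ and stays between these values. By (5.2), $x_{a_0}$ alternates on this arc. So $x_{a_m}$ alternates $2^m$ times, which requires $2^m$ segments.

(i) Take either mode, with $t=\rho$ and all $w_i=10^{-8}$. Let $o$ run from $0$ to $4$. The solution depends continuously on $o$ by Proposition 2.1(i). Let $a$ and $b$ be the first and last nodes of the chain. By (5.2), $x_a$ alternates, so $x_b$ alternates $2^m$ times. Hence two values of $o$ at distance at most $4\cdot2^{-m}$ give solutions whose difference $v$ has $|v_b|\ge2$.

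The two solutions have the same weights. Thus $v$ and the difference of their slacks have nonpositive coordinatewise products, and so
$$v_i(Mv)_i\le-\rho v_i^2\quad(i\ne a),\qquad v_a(Mv)_a\le48\cdot2^{-m}.$$
If $\Lambda M$ is a $P_*(\kappa)$ matrix, (1.1) gives
$$(1+4\kappa)\,48\cdot2^{-m}\Lambda_{aa}\ge4\rho\Lambda_{bb}.$$
The two modes exchange $a$ and $b$. Choosing the mode with $\Lambda_{bb}\ge\Lambda_{aa}$ proves (i). □

Conditioning can move a matrix far from its center, so closeness to $F$ requires proof. The results of Section 4 supply the needed estimate.

**Lemma 5.3** *There are absolute constants $c_1>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\log n\le m\le n/30$ and $0<\sigma^2\le c_1/(m^3n)$. Conditioned on $\mathcal P$, the matrix $M=\mathrm{diag}(F,0)+\sigma G$ is close to $F$ with probability at least $1-e^{-n}$.*

**Proof.** Let $B$ be the trailing block, of order $n-N\ge n/2$, and let $\pi_0:=\Pr(B\in\mathcal P)$. Apply (4.1) and (4.6) to $B/\sigma$, with center zero, $\varepsilon=1$ and $\delta=1/2$. They show that $\pi_0\ge e^{-O(n^2\log n)}$. They also show that, with probability at least $\pi_0/2$, we have both $B\in\mathcal P$ and $\nu(B)\le n^{O(1)}/\sigma$.

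Suppose in addition that the at most $2Nn$ entries of $G$ outside $B$ have modulus at most $\xi$. In any principal submatrix of $M$, eliminate the part that lies in $B$. The Schur complement differs from a principal submatrix of $F$ by a matrix of norm at most $n\xi+n^{O(1)}\xi^2$. Since $m\ge\log n$, this is less than $1/\nu(F)$ for a suitable $\xi=2^{-O(m)}$. The Schur complement then has positive determinant, so $M\in\mathcal P$. By independence,
$$\Pr(M\in\mathcal P)\ge\tfrac12\pi_0(\xi/3)^{2Nn}\ge\pi_0\,e^{-O(m^2n)}. \tag{5.4}$$

If (a) fails, some signed sum of the $N$ noise entries in a row exceeds $\rho$. This event is independent of $B$, so
$$\Pr(M\in\mathcal P\text{ and (a) fails})\le\pi_0N2^N\exp\big(-\rho^2/(2\sigma^2N)\big).$$
Divided by (5.4), this is at most $e^{-n}/2$ when $c_1$ is small.

If (b) fails, then $\|G\|_F>n^2$. By (4.3), this has probability at most $2^{n^2/2}e^{-n^4/4}$, whereas (5.4) is at least $e^{-O(n^3)}$. The ratio is at most $e^{-n}/2$ for large $n$. □

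**Theorem 5.4** *There are absolute constants $c>0$ and $n_0$ with the following property. For integers $n\ge n_0$ and $m$ with $\log n\le m\le n/30$, there are a $P_0$ matrix $\bar M$ with $\|\bar M\|\le1$ and a vector $q$ as follows. If $0<\varepsilon\le cm^{-3/2}$ and $M$ has law $\mathcal G(\bar M,\varepsilon)$, then with probability at least $1-e^{-n}$,*

*(i) $1+4\kappa(M)\ge1+4\kappa^*(M)\ge c\,2^m$; and*

*(ii) every continuous curve in $\mathcal N(c)$ that joins $\mu\ge1$ to $\mu\le c$ and has a polygonal $x$-part uses at least $2^m$ segments.*

**Proof.** Take $\bar M:=\mathrm{diag}(F,0)/1100$, and apply Lemmas 5.2 and 5.3 to $1100M$. Dividing the matrix and the right-hand side by $1100$ leaves the handicaps unchanged. It changes $\mu$ and $t$ only by constant factors. □

**Remark 5.5** (i) For $\varepsilon=n^{-a}$ with $0<a\le3/2$, the lower bounds are $\exp(\Omega(n^{2a/3}))$. They are superpolynomial whenever $\varepsilon=o((\log n)^{-3/2})$.

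(ii) The trajectory $H(\mu,x)=0$ lies in $\mathcal N(c)$ once $\mu^p\le c$. The definition of $\mathcal N(c)$ is homogeneous in $(\mu,x,q)$. After multiplying $q$ by a small constant depending on $p$, the oscillation therefore occurs on this trajectory as well.

## 6 The Threshold for Random Sign Changes

After a change of variables, LCP$(\Sigma M\Sigma,\Sigma q)$ reads
$$s=Mx+q,\qquad\Sigma x\ge0,\qquad\Sigma s\ge0,\qquad x_is_i=0\quad\forall i. \tag{6.1}$$
The following lemma is a version of Todd's result [17]. Its short proof is included for completeness.

**Lemma 6.1** *For $M\in\mathcal P$ and bias zero, a pivoting method solves (6.1) with at most $n^2$ pivots in expectation.*

**Proof.** Resolve degeneracy by a lexicographic perturbation of $q$ with independent uniform signs. Such a perturbation is independent of $\Sigma$ in the coordinates of (6.1).

Stage $k$ begins with the first $k-1$ conditions satisfied and with $x_j=0$ for $j\ge k$. If $s_k$ has the wrong sign, move $x_k$ in the direction $\Sigma_{kk}$, pivoting to maintain the first $k-1$ conditions, until $s_k=0$. This point is reached because the slopes of $s_k$ are positive Schur complements. Each of the $2^{k-1}$ bases is visited at most once.

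For a fixed basis, the $k-1$ basic variables are affine functions of $x_k$ that do not depend on $\Sigma$. They realize at most $k$ strict sign vectors. So the basis is visited with probability at most $k2^{-(k-1)}$. Stage $k$ thus costs at most $k$ pivots in expectation. □

The reduction below builds one reliable complementarity condition from many unreliable ones, in the spirit of Moore and Shannon [13].

**Theorem 6.2** *(i) Let $M\in\mathcal P$, $q\in\Re^n$, $\tau\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, problem (6.1) is solved within $n^2e^{\tau^2n}/\delta^2$ pivots.*

*(ii) Fix $a\in(0,1/2)$, and let $\tau_N\in[N^{-1/2+a},1]$ be dyadic rationals computable in time polynomial in $N$. Suppose that a polynomial-time algorithm solves (6.1) with probability at least $1/2$ at bias $\tau_N$, for every $N$ and every rational $(M,q)$ with $M\in\mathcal P$ of order $N$. Then a randomized algorithm solves every rational $P$ matrix LCP exactly, in expected polynomial time.*

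**Proof.** (i) The likelihood ratio of the biased signs with respect to the unbiased ones has second moment $(1+\tau^2)^n$. By Lemma 6.1 and the Markov and Cauchy–Schwarz inequalities, more than $t$ pivots are needed with probability at most $e^{\tau^2n/2}(n^2/t)^{1/2}$.

(ii) Let $(M,q)$ be an integer instance with $M\in\mathcal P$, of order $n$ and encoding length $L$. For an even integer $m$, introduce $N:=nm$ pairs $(x_{ij},s_{ij})$, where $i\le n$ and $j\le m$. Put
$$X_i:=2^{-m/2}(2x_{im}-s_{im}),\qquad Y_i:=s_{i1}-x_{i1},$$
and impose the $N$ linear equations
$$x_{i,j+1}-s_{i,j+1}=2x_{ij}-s_{ij}\quad(j<m),\qquad Y=MX+q. \tag{6.2}$$

Consider a solution of the homogeneous equations with all $x_{ij}s_{ij}\le0$. The numbers $x_{ij}-s_{ij}$ and $2x_{ij}-s_{ij}$ have the same sign, and they vanish only when $x_{ij}=s_{ij}=0$. Hence $X_iY_i\le0$ for all $i$. This forces $X=0$, and then all variables vanish. Consequently, (6.2) can be written as $s=M'x+q'$ with $M'\in\mathcal P$, and $(M',q')$ is computable in time polynomial in $L$ and $m$.

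Draw signs $\Sigma_{ij}$ with bias $\tau=\tau_N$, and consider the solution of (6.1) for $(M',q')$. If $\Sigma_{ij}=1$, the step from $x_{ij}-s_{ij}$ to $2x_{ij}-s_{ij}$ doubles positive numbers and fixes negative ones. If $\Sigma_{ij}=-1$, it fixes positive numbers and doubles negative ones. With $g_i:=2^{(\Sigma_{i1}+\dots+\Sigma_{im})/2}$, we obtain
$$X_i=-g_iY_i\ \ \text{if }Y_i<0,\qquad X_i=-Y_i/g_i\ \ \text{if }Y_i\ge0. \tag{6.3}$$

Since $\tau^2m\ge N^{2a}/n$, a polynomially large $m$ ensures $\tau^2m\ge C_3L$ for any prescribed constant $C_3$. By Hoeffding's inequality, with probability at least $1-ne^{-\tau^2m/8}\ge3/4$,
$$g:=\min_ig_i\ge2^{\tau m/4}\ge2^{C_3L/4}.$$

Let $S:=\{i:Y_i<0\}$ and $b:=(X_S,Y_{S^c})\ge0$. Let $B$ be the complementary basis matrix of LCP$(M,q)$ associated with $S$. By (6.2) and (6.3),
$$\|Bb-q\|\le(1+\|M\|)\|b\|/g .$$
By Cramer's rule, $\|B^{-1}\|$ and the norm of $b^*:=B^{-1}q$ are at most $2^{O(L)}$, and every nonzero entry of $b^*$ has modulus at least $2^{-O(L)}$. For large $C_3$, it follows that $\|b-b^*\|\le2^{O(L)}/g$ is smaller than that modulus. Hence $b^*\ge0$, and $b^*$ gives the exact solution of LCP$(M,q)$.

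One trial succeeds with probability at least $1/4$, and success can be checked. Repeating the trial proves (ii). □

## 7 Some Final Remarks

- The worst-case complexity of the $P$ matrix LCP is not settled here. Theorem 6.2 shows that extending the average-case theory to a bias $n^{-1/2+a}$ would already give it a randomized polynomial algorithm.
- Theorem 5.4 concerns the two handicaps and methods that stay in $\mathcal N(c)$. It is not a lower bound for all algorithms, nor for Algorithm 3.1, whose neighborhood is wider. Whether another method is polynomial under $\mathcal G(\bar M,\varepsilon)$ for all inverse polynomial $\varepsilon$ remains open.
- The two Gaussian bounds determine the threshold only up to logarithmic factors. The logarithm of the handicap is at most of order $\log n+\varepsilon^{-2}$, and in the range of Theorem 5.4 it can be of order $\varepsilon^{-2/3}$. We do not know the correct exponent.
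- Theorem 4.5 counts Newton steps in exact arithmetic. It is a bound in probability rather than in expectation, and the constant $C$ produced by the proof is large.
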